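# Lower Bounds for Submodular Function Minimization with Incremental Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The submodular function minimization algorithm of Iwata and Orlin saves oracle calls by reusing function values when it modifies a linear ordering. We prove limits on such reuse. On a ground set of size $n$, any randomized algorithm that accesses the function only through the greedy algorithm must evaluate $\Omega(n^2)$ distinct sets, even if it remembers every value. This is within a factor of $O(\log n)$ of a known upper bound. More generally, any randomized algorithm that forms each query by changing one element of a stored set needs $\Omega(n^{3/2})$ queries, and $\Omega(n^2/s)$ queries if it stores at most $s$ sets. These bounds use integer functions with values as large as $2^{O(n\log n)}$, and they do not apply to unrestricted queries. We also show that the $O(n^2\log nM)$ bound on the number of waves in the Iwata–Orlin algorithm is attained for a suitable initial ordering, where $M$ is the largest absolute function value.

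## 1 Introduction

Consider a ground set $V$ with $n$ elements. A function $f:2^V\to\mathbf R$ is *submodular* if, for each $v\in V$, the marginal value

$$\partial_v f(X)=f(X\cup\{v\})-f(X),\qquad X\subseteq V\setminus\{v\},$$

is nonincreasing in $X$. The problem is to find a set minimizing $f$, given an oracle for its values. When $f$ is integer valued, $M$ denotes an upper bound on $|f|$.

Grötschel, Lovász, and Schrijver [7] solved the problem in polynomial time, and combinatorial algorithms followed in [9, 10, 13, 15]. Jiang [11] showed that $O(n\log n)$ runs of the greedy algorithm, and hence $O(n^2\log n)$ oracle calls, suffice if exponential computation is allowed. Ene and Nguyen [6] have recently obtained $O(n^2\log n)$ oracle calls in strongly polynomial time.

One run of the greedy algorithm evaluates $f$ on the prefixes of a linear ordering and produces an extreme base. Chakrabarty, Lee, Sidford, and Wong [4] proved that $\Omega(n)$ runs are necessary. This gives a quadratic lower bound if each run is charged $n$ oracle calls. The algorithm $\mathsf{SFMwave}$ of Iwata and Orlin [10, §4] pays much less. It derives each ordering from an earlier one and evaluates only the prefixes that have changed. One of its waves is allowed $O(n^2)$ new orderings, yet makes only $O(n^2)$ oracle calls in all. The bound of [4] does not survive this accounting: as we show in Section 2, its hard functions can be minimized with $O(n\log n)$ distinct prefixes.

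We ask how far this reuse can be taken, and obtain three results.

First, we allow arbitrary orderings and arbitrary computation, and charge only for distinct prefixes. Every randomized algorithm then has worst-case cost $\Omega(n^2)$. This covers the weakly polynomial algorithms of [9, 10], the algorithm of [15], and any method that uses only greedy subgradients of the Lovász extension. By [11], the bound is optimal up to a factor of $O(\log n)$.

Second, we drop the orderings and require only that each query differ in one element from a stored set. With unlimited storage, this is the dynamic oracle model that Blikstad, Mukhopadhyay, Nanongkai, and Tu [2] introduced for matroids. It also covers algorithms that evaluate isolated sets, such as the strongly polynomial algorithms of [6, 10], once they are charged for building those sets. We prove that randomized algorithms with $s$ stored sets need

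$$\Omega\left(n^{3/2}+n^2/s\right)$$

queries. For constant $s$, this is again optimal up to a factor of $O(\log n)$. For every $s$, it is the exact order of the complexity of our hard functions, which can be minimized with $O(n\log n)$ unrestricted queries.

Both bounds need large function values. In terms of $M$, they read $\Omega(n\min\{n,\log_n M\})$ and $\Omega(n\min\{\sqrt n+n/s,\log_n M\})$, provided that $n$ and $\log_n M$ exceed a suitable constant.

Third, we examine the push operation of [10] itself. On a path, with a suitable initial ordering, every sequence of such pushes takes $\Omega(n^3\log nM)$ steps to meet the stopping rule of [10]. The worst-case number of waves of $\mathsf{SFMwave}$ is therefore $\Theta(n^2\log nM)$. This result includes polynomially bounded $M$. We do not determine whether the $O(n^4\log nM)$ bound on the oracle calls of $\mathsf{SFMwave}$ is attained.

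The best published lower bound for unrestricted queries is $\Omega(n\log n)$, for deterministic algorithms, due to Chakrabarty, Graur, Jiang, and Sidford [3]. We do not improve it. A deterministic $\Omega(n\log n)$ bound for matroid intersection with a dynamic oracle appears in [2]. To our knowledge, no bound of the form $n^{1+\Omega(1)}$ has been published for either of our two models. Our hard functions are a variant of the layered functions of [3], modified so that a value reveals only two bits about the first layer that the set fails. The main new ingredients are the charging argument of Section 4 and the switching argument of Section 5.

Section 2 defines the two models, and Section 3 constructs the layered functions. Sections 4 and 5 prove the two general lower bounds. Section 6 gives a matching algorithm for layered functions, and Section 7 treats the push operation.

## 2 Extreme bases and oracle models

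This section makes the cost of incremental evaluation precise.

The *prefixes* of a linear ordering $L=(v_1,\ldots,v_n)$ are the sets $\{v_1,\ldots,v_j\}$ for $0\le j\le n$. The greedy algorithm [5] assigns to $L$ the extreme base $y_L$ given by

$$y_L(v_j)=f(\{v_1,\ldots,v_j\})-f(\{v_1,\ldots,v_{j-1}\}).$$

An *ordering algorithm* accesses $f$ only by submitting linear orderings, chosen adaptively. For each one it receives the values of all the prefixes. Its *cost* is the number of distinct sets that occur as prefixes during the whole run.

This cost can be far below $n$ times the number of orderings. Indeed, there are $n$ orderings, one starting with each element, that have $O(n\log n)$ prefixes in total. To construct them, split $V$ into two halves, construct orderings of each half recursively, and append to each a fixed ordering of the other half. The number $c(n)$ of nonempty prefixes satisfies $c(n)\le c(\lfloor n/2\rfloor)+c(\lceil n/2\rceil)+n$.

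Up to an additive constant, the hard function of [4, 8] is $0$ on a hidden set $R$, is $1$ on the other sets comparable with $R$, and is $2$ elsewhere. Its values on $\emptyset$ and the singletons determine $R$. Hence an ordering algorithm minimizes it at cost $O(n\log n)$.

A *dynamic algorithm with $s$ cells*, where $s$ is a positive integer or $\infty$, holds one subset of $V$ in each cell. Initially every cell holds $\emptyset$, and $f(\emptyset)$ is known. An *update* selects a stored set $X$ and an element $v$, writes the symmetric difference $X\triangle\{v\}$ into any one cell, and returns its function value. We say that the update *toggles* $v$. The *cost* is the number of updates. Note that a stored set can be copied with two updates.

An ordering algorithm of cost $T$ can be simulated with at most $T$ updates when $s=\infty$. Even with one cell, an ordering can be evaluated with $2n$ updates.

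In both models, all other computation and memory are free. A randomized algorithm *minimizes* a class of functions at cost $T$ if, on each function in the class, it always has cost at most $T$ and returns a minimizer with probability at least $2/3$. Given a distribution on the class, we can fix the random choices so that the resulting deterministic algorithm succeeds with probability at least $2/3$ under that distribution.

We do not require $f(\emptyset)=0$. The lower bounds also hold under this normalization, since an oracle for $f$ provides one for $f-f(\emptyset)$ at the same cost.

## 3 Layered functions

We now construct the hard functions. The geometric scaling of the layers, and the use of cardinality terms to obtain submodularity, come from [3].

Let $A_1,B_1,\ldots,A_r,B_r$ be pairwise disjoint, possibly empty subsets of $V$. We call $(A_i,B_i)$ *layer $i$*. Put $p_i(X)=1$ if $A_i\not\subseteq X$, and $p_i(X)=0$ otherwise. Put $q_i(X)=1$ if $B_i\cap X\ne\emptyset$, and $q_i(X)=0$ otherwise. A set $X$ *passes* layer $i$ if $p_i(X)=q_i(X)=0$, and *fails* it otherwise. Let $K=2n+4$ and

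$$\varphi_i(X)=p_i(X)\,(1+|X|)+q_i(X)\,(2n+2-|X|).$$

The *layered function* with these $r$ layers is

$$f(X)=\begin{cases}K^{r-i}\varphi_i(X)&\text{if $i$ is the first layer that $X$ fails},\\ 0&\text{if $X$ passes all the layers}.\end{cases}\tag{3.1}$$

LEMMA 3.1. *The function $f$ is submodular and takes integer values in $[0,K^r)$. Its minimizers are exactly the sets that pass all the layers.*

*Proof.* If $X$ fails layer $i$, then $1\le\varphi_i(X)<K$. The set $A_1\cup\cdots\cup A_r$ passes every layer. This proves everything except submodularity.

Define $f_{r+1}=0$ and

$$f_i=K^{r-i}\varphi_i+(1-p_i)(1-q_i)f_{i+1},$$

so that $f=f_1$. Assume inductively that $g=f_{i+1}$ is submodular. Write $\gamma=K^{r-i}$, $p=p_i(X)$, and $q=q_i(X)$. Then $0\le g\le\gamma$. As $X$ grows, $p$ can only decrease and $q$ can only increase. We check that $\partial_v f_i(X)$ is nonincreasing in $X$.

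Suppose first that $v\notin A_i\cup B_i$. Then

$$\partial_v f_i(X)=\gamma(p-q)+(1-p)(1-q)\,\partial_v g(X).$$

For $(p,q)=(1,0),(0,0),(1,1),(0,1)$, this equals $\gamma$, $\partial_v g(X)$, $0$, $-\gamma$, respectively. A growing set cannot enter state $(1,0)$, leave state $(0,1)$, or move between $(0,0)$ and $(1,1)$. The claim follows because $\partial_v g$ is nonincreasing and lies in $[-\gamma,\gamma]$.

Suppose next that $v\in A_i$. Then

$$\partial_v f_i(X)=\begin{cases}\gamma(1-q)&\text{if }A_i\not\subseteq X\cup\{v\},\\ -\gamma(1+|X|+q)+(1-q)\,g(X\cup\{v\})&\text{otherwise}.\end{cases}$$

The first expression is nonnegative and nonincreasing. The second is nonpositive. It is also nonincreasing, since adding an element to $X$ lowers its first term by at least $\gamma$, while its second term stays in $[0,\gamma]$. A growing set can only move from the first case to the second.

Finally, suppose that $v\in B_i$. Then

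$$\partial_v f_i(X)=\begin{cases}\gamma(2n+1-|X|+p)-(1-p)\,g(X)&\text{if }q=0,\\ \gamma(p-1)&\text{if }q=1.\end{cases}$$

For the same reasons, both expressions are nonincreasing, the first is nonnegative, the second is nonpositive, and a growing set can only move from the first case to the second. ∎

If $X$ fails one of the first $t$ layers, then these layers determine $f(X)$. Induction on the steps of an algorithm gives the following consequence.

LEMMA 3.2. *Run a deterministic algorithm on two layered functions with $r$ layers whose first $t$ layers agree. The runs coincide up to and including the choice of the first ordering or update that involves a set passing layers $1,\ldots,t$. If there is no such step, they coincide entirely.*

## 4 A quadratic bound for ordering algorithms

This section shows that each new layer makes a linear number of prefixes obsolete, in expectation.

Let $1\le r\le n/2$. Choose distinct elements $a_1,b_1,\ldots,a_r,b_r$ uniformly at random, and put $A_i=\{a_i\}$ and $B_i=\{b_i\}$. Consider a deterministic ordering algorithm of cost at most $T$ that succeeds with probability at least $2/3$. Make it submit one more ordering, which has its output as a prefix. It then uses at most $T+n+1$ distinct prefixes.

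For $0\le t<r$, let $E_t$ be the event that some submitted ordering has a prefix passing layers $1,\ldots,t$. By Lemma 3.1, $\Pr[E_t]\ge2/3$. When $E_t$ occurs, let $L_t$ be the first such ordering. We *charge* a prefix $X$ of $L_t$ *at stage $t$* if

$$\{b_1,\ldots,b_{t+1}\}\cap X=\{b_{t+1}\}\qquad\text{or}\qquad\{a_1,\ldots,a_{t+1}\}\setminus X=\{a_{t+1}\}.$$

For a given $X$, each of these conditions holds for at most one value of $t$. Thus every set is charged at most twice.

LEMMA 4.1. *Conditioned on $E_t$, the expected number of sets charged at stage $t$ is at least $(n-2t-1)/4$.*

*Proof.* By Lemma 3.2, the first $t$ layers determine whether $E_t$ occurs and, if it does, the ordering $L_t$. Fix these layers so that $E_t$ occurs. Let $U$ be the set of the other $m=n-2t$ elements. Each of $a_{t+1}$ and $b_{t+1}$ is uniformly distributed on $U$.

Let $Z$ be a prefix of $L_t$ that passes the first $t$ layers. For each $j=0,\ldots,m$, let $Y_j$ be the shortest prefix of $L_t$ with $|Y_j\cap U|=j$. If $Y_j\subseteq Z$, then $Y_j$ avoids $b_1,\ldots,b_t$. It is therefore charged whenever $b_{t+1}\in Y_j$, which has probability $j/m$. Otherwise $Y_j\supseteq Z$, and $Y_j$ contains $a_1,\ldots,a_t$. It is then charged whenever $a_{t+1}\notin Y_j$, which has probability $(m-j)/m$. The sets $Y_j$ are distinct, so the expectation is at least

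$$\sum_{j=0}^m\frac{\min\{j,m-j\}}{m}=\frac{\lfloor m^2/4\rfloor}{m}\ge\frac{m-1}{4}.\qquad ∎$$

Summing over the stages, we obtain

$$2(T+n+1)\ge\frac23\sum_{t=0}^{r-1}\frac{n-2t-1}{4}=\frac{r(n-r)}{6}.$$

This proves the following theorem.

THEOREM 4.1. *Let $1\le r\le n/2$ be an integer. Every randomized ordering algorithm that minimizes the integer valued submodular functions with $|f|\le(2n+4)^r$ has cost at least*

$$\frac{r(n-r)}{12}-n-1.$$

*For $r=\lfloor n/2\rfloor$, this is $n^2/48-O(n)$.*

## 5 A bound for dynamic algorithms

A dynamic algorithm need not evaluate whole orderings, so it can repair a stored set with one update for each newly identified element. We therefore use larger layers, of about $k$ elements. Repairing a set for one layer then costs $\Omega(k)$ updates. We show that each repaired set helps to find at most two elements of the next layer. The remaining elements must be found by blind search.

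Put $d=\min\{s,\sqrt n\}$. Let $r$ be an even integer with $2\le r\le n/(256d)$, and put

$$k=\frac{n}{4r}\ge64d.$$

Assign the elements to layers independently. An element enters each of the $2r$ sets $A_1,B_1,\ldots,A_r,B_r$ with probability $1/(4r)$, and is left *unassigned* with probability $1/2$.

Consider a deterministic algorithm with $s$ cells and cost at most $T$ that succeeds with probability at least $2/3$. With at most $n$ further updates, we make it write its output into a cell. We will show that $T+n\ge nr/256$, so we may assume $T+n<n^2$.

Let $X_0=\emptyset$, and let $X_j$ be the set written by update $j$. Thus

$$X_j=X_{\pi(j)}\triangle\{v_j\}$$

for some index $\pi(j)<j$ and some element $v_j$. We regard a cell as holding the index of its set. Let $I_j$ be the set of indices held after update $j$, with $I_0=\{0\}$. Then $j\in I_j$ and

$$|I_j|\le\min\{s,n^2\}\le d^4.$$

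Let $\tau_i$ be the least $j$ such that $X_j$ passes layers $1,\ldots,i$, or $\infty$ if there is none. In particular, $\tau_0=0$.

For the next four lemmas, fix $i$ with $2\le i\le r$, and write $\sigma=\tau_{i-2}$. The *errors* of a set $X$ in layer $\ell$ are the elements of $(A_\ell\setminus X)\cup(B_\ell\cap X)$. Let $G$ be the event that $\sigma<\infty$ and every $X_j$ with $j\in I_\sigma$ has at least $k/2$ errors in each of the layers $i-1$ and $i$.

LEMMA 5.1. *The probability that $\sigma<\infty$ and $G$ fails is at most $1/30$.*

*Proof.* Let $Y$ be a random set determined by the first $i-2$ layers, and let $\ell\in\{i-1,i\}$. Interchange membership in $A_\ell$ and $B_\ell$ for the elements of $Y$. This leaves $Y$ unchanged, so it is a probability-preserving involution on the assignments. It turns the set of errors of $Y$ in layer $\ell$ into the new set $A_\ell$. Hence the number of errors is binomial with mean $k$. By the Chernoff bound, it is less than $k/2$ with probability at most $e^{-k/8}$.

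By Lemma 3.2, the first $i-2$ layers determine $\sigma$ and, if it is finite, the list of sets $X_j$ with $j\in I_\sigma$. Take this list to be empty if $\sigma=\infty$, and pad it with empty sets to length $d^4$. A union bound over its entries and the two layers gives the estimate

$$2d^4e^{-k/8}\le2d^4e^{-8d}\le2e^{-8}<1/30.\qquad ∎$$

When $\sigma<\infty$, call an update $j$ a *hit* if

$$\sigma<j\le\sigma+n/64,\qquad v_j\in A_i\cup B_i,\qquad v_j\notin\{v_{\sigma+1},\ldots,v_{j-1}\}.$$

A hit $j$ is *blind* if making $v_j$ unassigned would change none of the values $f(X_0),\ldots,f(X_{j-1})$. When $\sigma=\infty$, there are no hits.

LEMMA 5.2. *The expected number of blind hits is at most $k/16$.*

*Proof.* Fix an integer $u$ with $1\le u\le n/64$. Let $\omega$ be an assignment for which update $\sigma+u$ is a blind hit. Obtain $\omega'$ from $\omega$ by making $v=v_{\sigma+u}$ unassigned.

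The two assignments have the same first $i-2$ layers, and hence the same $\sigma$. Since the hit is blind, the algorithm chooses the same updates $1,\ldots,\sigma+u$ on both. Thus $v$ can be recovered from $\omega'$: it is the element toggled by update $\sigma+u$ in the run on $\omega'$.

It follows that each $\omega'$ arises from at most two assignments $\omega$, one with $v\in A_i$ and one with $v\in B_i$. Each of them has probability $\Pr[\omega']/(2r)$. Summing over $\omega'$ shows that update $\sigma+u$ is a blind hit with probability at most $1/r$. The expectation is therefore at most $n/(64r)=k/16$. ∎

LEMMA 5.3. *If $G$ occurs and $\tau_i\le\sigma+n/64$, then there are at least $15k/32$ blind hits.*

*Proof.* Since $\sigma\in I_\sigma$, the set $X_\sigma$ fails layer $i-1$. In particular, $\tau_i>\sigma$. Put $J=\{\sigma+1,\ldots,\tau_i\}$.

The *root* of $j\in J$ is the first index not exceeding $\sigma$ in the sequence $j,\pi(j),\pi(\pi(j)),\ldots$. It belongs to $I_\sigma$, because it is read from a cell after update $\sigma$. The indices that precede the root $\rho$ in this sequence lie in $J$, are at most $j$, and also have root $\rho$. Every element of $X_j\triangle X_\rho$ is toggled by one of these updates.

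The set $X_{\tau_i}$ has no errors in layer $i$, whereas the set at its root has at least $k/2$. Each of these errors is toggled during $J$, and its first such toggle is a hit. Hence $J$ contains at least $k/2$ hits.

Call an index *productive* if it is the root of some $j\in J$ such that $X_j$ passes layer $i-1$. By $G$, a productive index is the root of at least $k/2$ members of $J$. Since $|J|\le n/64$, the number of productive indices is at most

$$\min\{s,\;n/(32k)\}\le d.$$

This inequality is immediate if $d=s$, and follows from $k\ge64\sqrt n$ if $d=\sqrt n$.

Now let $j\in J$ be a hit that is not blind, and suppose that $v_j\in B_i$. Removing $v_j$ from $B_i$ changes $f(X_{j'})$ for some $j'<j$. By (3.1), the set $X_{j'}$ passes layers $1,\ldots,i-1$, and

$$X_{j'}\cap B_i=\{v_j\}.$$

The definition of $\sigma$ gives $j'\ge\sigma$, and $j'\ne\sigma$ because $X_\sigma$ fails layer $i-1$. Thus $j'\in J$, and its root $\rho$ is productive.

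The sets $X_{j'}$ and $X_\rho$ differ only within $\{v_{\sigma+1},\ldots,v_{j-1}\}$, which does not contain $v_j$. Consequently,

$$(X_\rho\cap B_i)\setminus\{v_{\sigma+1},\ldots,v_{j-1}\}=\{v_j\}.$$

In other words, $j$ is the least index such that $\{v_{\sigma+1},\ldots,v_j\}$ includes $X_\rho\cap B_i$. Hence $\rho$ determines $j$, and there are at most $d$ hits of this kind.

If instead $v_j\in A_i$, then $A_i\setminus X_{j'}=\{v_j\}$, and the same argument applies with $A_i\setminus X_\rho$ in place of $X_\rho\cap B_i$. In total, at most $2d\le k/32$ hits in $J$ are not blind. At least $k/2-k/32$ blind hits remain. ∎

LEMMA 5.4. *The probability that $\tau_i<\infty$ and $\tau_i-\tau_{i-2}\le n/64$ is at most $1/6$.*

*Proof.* By Lemma 5.2 and Markov's inequality, the probability of at least $15k/32$ blind hits is at most $2/15$. Lemmas 5.1 and 5.3 then give the bound $1/30+2/15=1/6$. ∎

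The algorithm succeeds only if $\tau_r<\infty$. For each $i=2,4,\ldots,r$, we therefore have

$$\Pr\left[\tau_r<\infty\text{ and }\tau_i-\tau_{i-2}>n/64\right]\ge\frac23-\frac16=\frac12.$$

When $\tau_r<\infty$, these $r/2$ differences are nonnegative and sum to $\tau_r\le T+n$. Taking expectations on this event yields

$$T+n\ge\frac r2\cdot\frac12\cdot\frac n{64}=\frac{nr}{256}.$$

For large $n$, the largest admissible $r$ is $\Theta(n/d)$. We have thus proved the following.

THEOREM 5.1. *Let $r$ be an even integer with $2\le r\le n/(256\min\{s,\sqrt n\})$. Every randomized dynamic algorithm with $s$ cells that minimizes the layered functions with $r$ layers has cost at least $nr/256-n$. These functions are integer valued and satisfy $|f|\le(2n+4)^r$. In particular, for sufficiently large $n$, minimizing all integer valued submodular functions with $s$ cells requires $\Omega(n^{3/2}+n^2/s)$ updates.*

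## 6 A matching algorithm for layered functions

We next show that layered functions cannot give a larger bound than Theorem 5.1. Assume that the number of layers $r\le n$ is known.

The algorithm identifies the layers in order. Suppose that the first $i-1$ layers are known. Let $A$ and $B$ be the unions of their sets $A_\ell$ and $B_\ell$, respectively, and put $U=V\setminus(A\cup B)$. For $S\subseteq U$, the *test sets* of $S$ are

$$A\cup S\qquad\text{and}\qquad A\cup(U\setminus S).$$

Both pass the first $i-1$ layers. For any set $X$ with this property, $f(X)$ determines $(p_i(X),q_i(X))$. Indeed, $f(X)/K^{r-i}$ lies in $[0,1)$, in $[1,n+1]$, in $[n+2,2n+2]$, or equals $2n+3$, according as this pair is $(0,0)$, $(1,0)$, $(0,1)$, or $(1,1)$. Thus the first test set tells whether $S$ meets $B_i$, and the second tells whether $S$ meets $A_i$. With unrestricted queries, binary search now finds all the layers in $O(n\log n)$ queries.

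For the dynamic model, suppose that $s\ge4$, and put $b=\lfloor\min\{(s-2)/2,\sqrt n\}\rfloor$. Partition $V$ into $b$ blocks of size at most $\lceil n/b\rceil$.

**Algorithm Layers**

**Step 0:** Store the two test sets of each block. In two further cells, store $A=\emptyset$ and $A\cup U=V$. Put $i:=1$.

**Step 1:** From the known values of the stored test sets, find the blocks that meet $A_i\cup B_i$.

**Step 2:** For each $v\in U$ in those blocks, evaluate the test sets of $\{v\}$ by toggling $v$ in the two further cells and toggling it back. This determines $A_i$ and $B_i$.

**Step 3:** Insert $A_i$ into every stored set, and delete $B_i$ from every stored set. Revise $A$, $B$, and $U$ accordingly. If $i=r$, return $A$. Otherwise increase $i$ by one and go to Step 1.

After Step 3, the cells belonging to a block hold the test sets of its intersection with the new $U$. Steps 0 and 3 use $O(bn)$ updates in total. Each scan of a block in Step 2 identifies at least one element of a layer, so there are at most $n$ scans, costing $O(n^2/b)$ updates in all.

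If $s\le3$, we omit the blocks and test every element of $U$ using one cell. This takes $O(n)$ updates per layer. In both cases the total is $O(n^{3/2}+n^2/s)$.

THEOREM 6.1. *Layered functions with a known number $r\le n$ of layers can be minimized deterministically with $O(n^{3/2}+n^2/s)$ updates on $s$ cells, and with $O(n\log n)$ unrestricted queries.*

## 7 The number of pushes and waves

We finally turn to the way the algorithms $\mathsf{SFM}$ and $\mathsf{SFMwave}$ of [10] change their base. The energy argument below follows the one used by Paterson, Peres, Thorup, Winkler, and Zwick [14] for the overhang problem. Related lower bounds are known for averaging dynamics [1] and for alternating projections on a cut function [12].

Both algorithms maintain a convex combination $x$ of extreme bases, starting from $y_L$ for an arbitrary ordering $L$. They also maintain a set $W$ that includes every minimizer [10, Lemma 3.1], and they stop when $x(v)<1/n$ for all $v\in W$.

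A *threshold push* selects a number $\mu>0$ different from every coordinate of $x$, and shifts weight in the convex combination from an ordering $L$ to an ordering $L'$. It obeys two rules.

- If $u$ precedes $v$ in $L$ and follows $v$ in $L'$, then $x(u)>\mu>x(v)$.
- No coordinate of $x$ crosses $\mu$, although a coordinate may reach it.

While $W=V$, every change of $x$ in either algorithm is a threshold push. We call a maximal sequence of consecutive pushes with the same $\mu$ a *move*. A wave of $\mathsf{SFMwave}$ uses $O(n)$ thresholds [10, §4], so it accounts for $O(n)$ moves.

Let $V=\{0,1,\ldots,m\}$ with $m=n-1\ge6$, and let $N$ be a positive integer. Put $w(0)=-mN$ and $w(v)=N$ for $v\ge1$. Define

$$f(X)=\sum_{v\in X}w(v)+mN\,\bigl|\{v\in\{1,\ldots,m\}\mid v-1\in X,\ v\notin X\}\bigr|.\tag{7.1}$$

This is a modular function plus the cut function of a directed path, so it is submodular. If $0\in X\ne V$, the second term is at least $mN$. Hence $f\ge0=f(\emptyset)=f(V)$, and $W=V$ throughout. The value $M=\max|f|$ satisfies $N\le M\le n^2N$.

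The initial ordering $(m,m-1,\ldots,0)$ gives $x=w$. In general, writing $\chi_v$ for the unit vector of $v$, we have

$$y_L=w+mN\sum_{v:\ v-1\text{ precedes }v\text{ in }L}(\chi_{v-1}-\chi_v).$$

We claim that threshold pushes preserve

$$x(0)<0<x(1)\le x(2)\le\cdots\le x(m).\tag{7.2}$$

Under (7.2), at most one $v$ satisfies $x(v-1)<\mu<x(v)$. A push can therefore only transfer an amount $\theta\ge0$ from $x(v)$ to $x(v-1)$, where

$$x(v-1)+\theta\le\mu\le x(v)-\theta.\tag{7.3}$$

This preserves (7.2), because $\mu>0$ and the coordinates sum to zero. All the pushes of a move concern the same $v$, so (7.3) also holds for a whole move.

Put $h=\lfloor m/2\rfloor$ and

$$\Psi(x)=\sum_{v=1}^m\min\{v,h\}\,x(v).$$

A move lowers $\Psi$ by $\theta$ if $v\le h$, and otherwise leaves it unchanged.

LEMMA 7.1. *A sequence of at most $h^3/16$ consecutive moves lowers $\Psi$ by at most one half of its value.*

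*Proof.* Let $\psi$ be the value of $\Psi$ at the start of the sequence, and put $a=\psi/h^2$. There are at least $m/2\ge h$ indices $v\ge h$. By (7.2), we have $x(h)\le a$ and $\sum_{v\ge1}x(v)\le2\psi/h$ throughout the sequence.

Consider the convex function

$$H(z)=\begin{cases}0&\text{if }z\le0,\\ z^2&\text{if }0\le z\le a,\\ 2az-a^2&\text{if }z\ge a,\end{cases}$$

and put $P=\sum_{v\in V}H(x(v))$. Since $H(z)\le2az$ for $z\ge0$, we have $0\le P\le4\psi^2/h^3$.

By convexity and (7.3), no move increases $P$. A move with $2\le v\le h$ decreases it by

$$2\theta\,(x(v)-x(v-1)-\theta)\ge2\theta^2.$$

A move with $v=1$ decreases it by $\theta(2x(1)-\theta)\ge\theta^2$. Thus the moves with $v\le h$ satisfy $\sum\theta^2\le4\psi^2/h^3$. By the Cauchy–Schwarz inequality, the total decrease of $\Psi$ is at most

$$\sqrt{\frac{h^3}{16}\cdot\frac{4\psi^2}{h^3}}=\frac\psi2.\qquad ∎$$

The coordinates $x(1),\ldots,x(m)$ start at $N$ and must all fall below $1/n$. Hence $\Psi$ must decrease by a factor of more than $nN$. By Lemma 7.1, this takes at least $\lfloor h^3/16\rfloor\lfloor\log_2nN\rfloor$ moves.

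THEOREM 7.1. *For the function (7.1) and the initial ordering $(m,m-1,\ldots,0)$, every sequence of threshold pushes that achieves $\max_v x(v)<1/n$ has $\Omega(n^3\log nM)$ moves. From this initial ordering, every execution of $\mathsf{SFM}$ performs $\Omega(n^3\log nM)$ pushes, and every execution of $\mathsf{SFMwave}$ performs $\Omega(n^2\log nM)$ waves. The latter matches the upper bound of [10].*

## References

[1] G. Amir, F. Nazarov, and Y. Peres: Convergence rate of $\ell^p$-energy minimization on graphs: sharp polynomial bounds and a phase transition at $p=3$, arXiv:2508.19411, 2025.

[2] J. Blikstad, S. Mukhopadhyay, D. Nanongkai, and T.-W. Tu: Fast algorithms via dynamic-oracle matroids, *Proc. STOC*, 2023; arXiv:2302.09796.

[3] D. Chakrabarty, A. Graur, H. Jiang, and A. Sidford: Improved lower bounds for submodular function minimization, *Proc. FOCS*, 2022; arXiv:2207.04342.

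[4] D. Chakrabarty, Y. T. Lee, A. Sidford, and S. C.-W. Wong: Subquadratic submodular function minimization, *Proc. STOC*, 2017; arXiv:1610.09800.

[5] J. Edmonds: Submodular functions, matroids, and certain polyhedra, *Combinatorial Structures and Their Applications*, Gordon and Breach, 1970, 69–87.

[6] A. Ene and H. L. Nguyen: A faster strongly polynomial time algorithm for submodular function minimization, arXiv:2610.25403, 2026.

[7] M. Grötschel, L. Lovász, and A. Schrijver: The ellipsoid method and its consequences in combinatorial optimization, *Combinatorica*, 1 (1981), 169–197.

[8] N. J. A. Harvey: *Matchings, Matroids and Submodular Functions*, Ph.D. thesis, MIT, 2008.

[9] S. Iwata, L. Fleischer, and S. Fujishige: A combinatorial strongly polynomial algorithm for minimizing submodular functions, *J. ACM*, 48 (2001), 761–777.

[10] S. Iwata and J. B. Orlin: A simple combinatorial algorithm for submodular function minimization, *Proc. SODA*, 2009, 1230–1237.

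[11] H. Jiang: Minimizing convex functions with rational minimizers, *J. ACM*, 70 (2023); arXiv:2007.01445.

[12] R. Nishihara, S. Jegelka, and M. I. Jordan: On the convergence rate of decomposable submodular function minimization, *Proc. NIPS*, 2014; arXiv:1406.6474.

[13] J. B. Orlin: A faster strongly polynomial time algorithm for submodular function minimization, *Math. Programming*, 118 (2009), 237–251.

[14] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick: Maximum overhang, *Amer. Math. Monthly*, 116 (2009), 763–787.

[15] A. Schrijver: A combinatorial algorithm minimizing submodular functions in strongly polynomial time, *J. Combin. Theory*, B80 (2000), 346–355.
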